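# Doubly robust posterior contraction under unknown interference: a sharp four-thirds exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian doubly robust estimation of a direct causal effect when outcomes may depend on the treatments of other units through an unknown network. We assume conditionally independent binary treatments, positivity, no unmeasured confounding, bounded outcome means and sub-Gaussian errors. The total spillover that any unit sends or receives is at most $\kappa\le1$. Suppose that either the outcome prior or the treatment prior satisfies a centered prior mass condition at rate $\eta$; the other may be arbitrary. We construct a posterior for the causal effect that contracts at rate
$$n^{-1/2}+\eta^2+\kappa^{1/3}\eta^{4/3}.$$
The construction uses $\eta$, $\kappa$ and the positivity constant. It uses neither the network nor knowledge of which prior is correct. We prove that this rate is minimax optimal in the worst case over priors. We also show that, under interference, the usual product of two nuisance rates can be unattainable by any method.

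## 1 Introduction

Causal effects are often estimated from observational data by combining a model for the treatment $T$ with a model for the outcome $Y$, both adjusted for a large set of covariates $\boldsymbol X$. Antonelli & Dominici (2018) insert posterior draws from these models into the doubly robust estimator. Their Theorem 1 states that the resulting posterior contracts at rate $\max(n^{-1/2},\eta_t\eta_y)$ if the two models contract at rates $\eta_t$ and $\eta_y$. If only one model is correct, with rate $\eta$, the stated rate is $\max(n^{-1/2},\eta)$. The theorem assumes the stable unit treatment value assumption (SUTVA), under which no unit is affected by the treatment of another. In this paper we allow such effects and determine the optimal rate when one model is correct.

Much has since been learned about independent units. Later Bayesian procedures give efficient inference under product-type conditions (Breunig *et al.*, 2025; Sert *et al.*, 2025). The product rate is optimal when only the errors of two fitted models are known (Balakrishnan *et al.*, 2023; Jin & Syrgkanis, 2024), but balancing improves on it for sparse or convex models (Athey *et al.*, 2018; Hirshberg & Wager, 2021; Wang & Shah, 2024). The strongest general results we know are those of Gu *et al.* (2026) and Gu (2026). They reduce the remainder to the squared stochastic error of the easier model, plus approximation terms. Hu & Simchi-Levi (2026) prove the matching lower bound for two learners in the partially linear model. These balancing arguments require the weights to be conditionally independent of the residuals they multiply. Interference destroys this independence, and splitting the sample does not restore it.

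Direct effects under unknown interference have been studied in randomized experiments, where the propensity score is known (Sävje *et al.*, 2021; Li & Wager, 2022). For observational data, Leung & Loupos (2022) and Emmenegger *et al.* (2025) give doubly robust methods that use an observed network and require product-rate conditions. To our knowledge, the optimal rate has not been determined when the propensity score is unknown and one of the two models may be wrong.

Under the assumptions listed in the abstract, we show that this rate is $n^{-1/2}+\eta^2+\kappa^{1/3}\eta^{4/3}$, in the worst case over priors. At $\kappa=0$ we recover the squared rate known for independent data, which we do not claim as new. For $\kappa=1$ the remainder is $\eta^{4/3}$. This is faster than the rate $\eta$ stated by Antonelli & Dominici under SUTVA. The main idea is to smooth the balancing weights against the prior, so that they are nearly insensitive to the realized treatments. This stability takes the place of independence.

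## 2 Stable doubly robust estimator

We condition throughout on the covariates of all $n$ units, so any deterministic quantity may depend on them. Let $T\in\{0,1\}^n$ be the treatment vector, and let $Y_i=y_i(T,U)$, where $U$ collects all remaining randomness. Define
$$\pi_i=P(T_i=1),\qquad w_i^*=1/\pi_i,\qquad m_i^*=E\,y_i(1,T_{-i},U),\qquad \mu^*=\frac1n\sum_{i=1}^n m_i^*.$$
Thus $m_i^*$ is the mean outcome of unit $i$ when it is treated and the other units follow their natural assignment. Subtracting the analogous mean under control gives the direct effect of Sävje *et al.* (2021). Under SUTVA this is the average treatment effect given the covariates. It suffices to study one arm.

Products of vectors are coordinatewise. Inner products and norms are the unnormalized Euclidean ones. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $Ee^{\langle\xi,h\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$.

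*Assumption 1 (ignorability and positivity).* The variables $T_1,\dots,T_n,U$ are independent, and $\pi_i\ge\delta$ for a known $\delta\in(0,1/2]$.

*Assumption 2 (bounded spillover).* Changing the treatment of a unit $j\ne i$ changes $y_i(\cdot,U)$ by at most a deterministic amount $\Gamma_{ij}$. With $\Gamma_{ii}=0$, every row sum and column sum of $\Gamma$ is at most $\kappa\in[0,1]$.

*Assumption 3 (errors).* We have $|m_i^*|\le1$. Given $T$, the vector $Y-E(Y\mid T)$ is $1$-sub-Gaussian.

The upper bounds of one fix the scale of the outcome. The matrix $\Gamma$ is unknown, and the errors may be correlated across units. The case of no interference is $\kappa=0$.

### 2.1 Modeling framework

Let $\Pi_y$ be a prior for $m^*$ on $\mathbb B_y=[-1,1]^n$, and let $\Pi_t$ be a prior for $w^*$ on $\mathbb B_t=[1,1/\delta]^n$. Typically these come from evaluating random regression functions at the observed covariates. Fix $\eta\in[n^{-1/2},1]$ and write $K=n\eta^2$.

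*Definition.* A prior $\Pi$ *supports $u$ at rate $\eta$* if there is a probability measure $\rho$, called a witness, such that
$$\mathrm{KL}(\rho\|\Pi)\le K,\qquad \rho\{f:\|f-u\|^2\le K\}=1,\qquad \|E_\rho f-u\|\le\sqrt n\,\eta^2. \tag{1}$$

The first two requirements amount to the usual prior mass condition $\Pi(\|f-u\|\le\sqrt n\eta)\ge e^{-n\eta^2}$. The third asks that this mass can be centered near $u$. Some such requirement is necessary, because of the lower bounds for fixed pilot estimates cited above. We verify (1) for spike and slab priors in Section 4. Let $\mathcal M_y\subset\mathbb B_y$ and $\mathcal M_t\subset\mathbb B_t$ be the sets of vectors that the two priors support at rate $\eta$.

We use the squared loss and the Riesz loss (Chernozhukov *et al.*, 2021):
$$\ell_y(f)=\tfrac12\sum_iT_i(Y_i-f_i)^2,\qquad \ell_t(g)=\sum_i\big(\tfrac12T_ig_i^2-g_i\big).$$
Draw independent fair coins $Z_i\in\{0,1\}$, and let $\ell_t^Z$ be the second sum restricted to units with $Z_i=1$. With $c_0=\delta^3/72$, draw independently from the tempered posteriors (Zhang, 2006)
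$$f\sim\rho_y\propto e^{-c_0\ell_y}\,\Pi_y,\qquad g\sim\rho_t\propto e^{-c_0\ell_t^Z}\,\Pi_t. \tag{2}$$

### 2.2 Balancing against the prior

Set $\lambda=\min\{1,(\eta^2/\kappa)^{1/3}\}$, with $\lambda=1$ if $\kappa=0$. Given a prior $\Pi$, let $H$ be the law of
$$h(f,f')=(f-f')\min\{1,\sqrt K/\|f-f'\|\}$$
for independent $f,f'\sim\Pi$. This law is symmetric, and $\|h\|^2\le K$.

For $a\in[0,1]^n$, $v\in\mathbb R^n$ and a box $\mathbb B\in\{\mathbb B_y,\mathbb B_t\}$, define
$$\tilde u\in\arg\min_{u\in\mathbb B}\Big\{\frac{\eta^2}2\langle a,u^2\rangle+J(u)\Big\},\qquad J(u)=\log\int e^{\lambda\langle v-au,h\rangle}\,dH(h). \tag{3}$$
The objective is strictly convex in the coordinates with $a_i>0$ and does not depend on the others. In the former coordinates, the first-order conditions read
$$\tilde u=\operatorname{clip}_{\mathbb B}\big(\lambda\eta^{-2}E_{\tilde Q}h\big),\qquad \tilde Q\propto e^{\lambda\langle v-a\tilde u,h\rangle}H, \tag{4}$$
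where clipping is the coordinatewise projection onto $\mathbb B$. We use (4) to define the remaining coordinates, and write $\tilde u=\mathrm{Bal}(a,v,\Pi,\mathbb B)$.

### 2.3 Estimation of treatment effects

Let $\phi_i(m,w)=m_i+T_iw_i(Y_i-m_i)$ be the doubly robust score. We compute
$$\tilde w=\mathrm{Bal}(T,1,\Pi_y,\mathbb B_t),\qquad \tilde r=\mathrm{Bal}(1-Z,\,ZTY,\,\Pi_t,\,\mathbb B_y),$$
and form two candidate draws of the causal mean:
$$\mu_y=\frac1n\sum_i\phi_i(f,\tilde w),\qquad \mu_t=\frac2n\sum_{i:Z_i=0}\phi_i(\tilde rg,g). \tag{5}$$
The first is accurate when the outcome prior is correct, and the second when the treatment prior is correct. Balancing across two halves of the sample, as $\tilde r$ does, is an idea of Wang & Shah (2024) and Gu (2026).

We choose between the candidates by a comparison in the spirit of Birgé (2006). If one of $\mathcal M_y,\mathcal M_t$ is empty, use the other model. Otherwise let $\Phi(m,w)=\sum_i\phi_i(m,w)$. For $k\in\{y,t\}$ and $u\in\mathcal M_k$, define
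$$p_k(u)=\sup_{u'\in\mathcal M_k}\Big\{\ell_k(u)-\ell_k(u')+\frac\delta4\|u-u'\|^2\Big\}\ge0,$$
and set
$$\begin{aligned}
d_y&=\inf_{m\in\mathcal M_y}\sup_{w\in\mathcal M_t}\{|\Phi(m,w)-n\mu_y|+p_y(m)-p_t(w)\},\\
d_t&=\inf_{w\in\mathcal M_t}\sup_{m\in\mathcal M_y}\{|\Phi(m,w)-n\mu_t|+p_t(w)-p_y(m)\}.
\end{aligned}$$
The final draw is $\mu=\mu_y$ if $d_y\le d_t$, and $\mu=\mu_t$ otherwise.

## 3 Posterior contraction rate for treatment effect

### 3.1 Notation and assumptions

Let $\boldsymbol D$ denote the data, and let $\mathbb P_n(\cdot\mid\boldsymbol D)$ be the conditional law of $\mu$. As in Antonelli & Dominici (2018), this is the distribution of a doubly robust estimator over posterior draws of the nuisance parameters. Our estimator differs from theirs through the steps in Section 2. Put
$$\epsilon_n=n^{-1/2}+\eta^2+\kappa^{1/3}\eta^{4/3}.$$

*Assumption 4 (one correct prior).* Either $m^*\in\mathcal M_y$ or $w^*\in\mathcal M_t$.

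Under interference, a correct outcome model must describe $m^*$, which includes the average spillover received. It need not describe how outcomes vary with the realized treatments of others.

### 3.2 Main result

**Theorem 1.** *There is a function $q$, depending only on $\delta$, with $q(M)\to0$ as $M\to\infty$ and the following property. For all $n$, $\eta\in[n^{-1/2},1]$ and $\kappa\in[0,1]$, all priors, and all laws satisfying Assumptions 1–4,*
$$E\,\mathbb P_n\big(|\mu-\mu^*|>M\epsilon_n\mid\boldsymbol D\big)\le q(M).$$

The proof is in Appendix A. The exponent comes from a trade-off in $\lambda$. The weights leave an imbalance of order $\eta^2/\lambda$, and their dependence on the treatments interacts with the spillovers to give an error of order $\kappa\lambda^2$.

When only one prior is correct, the remainder is at most $2\eta^{4/3}$ for every $\kappa\le1$, compared with $\eta$ in Antonelli & Dominici (2018). Interference with $\kappa\le\eta^2$ does not change the rate at all. The parametric rate holds whenever
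$$\eta^2\lesssim\min(n^{-1/2},\,\kappa^{-1/2}n^{-3/4}),$$
which is $\eta\lesssim n^{-3/8}$ at $\kappa=1$.

If both priors satisfy (1), at rates $\eta_{\min}\le\eta_{\max}$, we may take $\eta=\eta_{\min}$. The remainder is then of order at most $\eta_{\min}\eta_{\max}$ whenever $\kappa\le\eta_{\max}^3/\eta_{\min}$, and in particular under SUTVA. For larger $\kappa$ it can exceed the product. The next result shows that such a loss cannot always be avoided.

### 3.3 Optimality

**Theorem 2.** *Let $\delta\le1/4$. There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$, $\eta\in[\sqrt{2/n},1]$ and $\kappa\in[0,1]$. There are covariates and an outcome prior for which every, possibly randomized, estimator $\hat\mu$ has*
$$\sup P(|\hat\mu-\mu^*|\ge c\,\epsilon_n)\ge1/4.$$
*The supremum is over laws satisfying Assumptions 1–3 with $m^*\in\mathcal M_y$.*

*If $\kappa=1$ and $\eta\ge n^{-3/8}$, there is also a treatment prior such that the bound holds over those laws for which it supports $w^*$ at rate $C\eta^{2/3}\sqrt{\log n}$.*

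The proof is in Appendix B. Since a posterior draw is a randomized estimator, the theorem also limits posterior contraction.

For example, take $\kappa=1$ and $\eta=n^{-1/3}$. Both priors are correct, and the product of their rates is $O(n^{-5/9}\sqrt{\log n})$, so the product formula predicts root-$n$ contraction. The optimal rate is in fact $n^{-4/9}$.

In this construction, interference occurs within known groups whose members share a propensity score. The data that inform a unit's propensity score are then the same data that spill over onto its outcome. Knowing the groups therefore does not help.

## 4 Illustration with spike and slab priors

Let $\boldsymbol X_i\in[0,1]^p$ with $p\ge2$. Model either nuisance vector as $u_i=L\{F(\boldsymbol X_i)\}$, where
$$F(x)=\alpha_0+\sum_{j\in S}F_j(x_j).$$
The link $L$ takes values in the interval defining the relevant box and has bounded first and second derivatives. Let $\alpha_0$ be standard normal, and give $S$ a beta-binomial prior with fixed hyperparameters. We consider two independent slabs for the $F_j$, both based on those of Antonelli & Dominici (2018):

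(a) $F_j(x)=\beta_jx$, with $\beta_j$ standard normal.

(b) $F_j=\tau_jW_j$, with $\tau_j^2\sim\mathrm{Gamma}(1/2,1/2)$ and $W_j$ a centered Gaussian process with kernel $e^{-|x-x'|/\varphi}$ for fixed $\varphi$.

**Proposition 1.** *Suppose that the truth has this form, with $s\ge1$ active covariates and bounded intercept. In case (a), if the active components are linear with bounded coefficients, the prior supports the truth with $\eta^2=Cs\log(np)/n$. In case (b), if their Sobolev $H^1$ norms are bounded, it does so with $\eta^2=Cs(\log p+n^{1/3})/n$. Here $C$ depends only on the bounds, the link and the hyperparameters, and we assume $\eta\le1$.*

No condition on the design is needed. In case (a), Theorem 1 gives root-$n$ contraction for every $\kappa\le1$ when one of the two models has $s\log(np)\lesssim n^{1/4}$. In case (b), take $s$ fixed, $\log p\lesssim n^{1/3}$, and the other model wrong. The earlier rate $\eta\asymp n^{-1/3}$ then improves to $n^{-1/2}$ under SUTVA, and to $n^{-4/9}$ or better under interference.

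## 5 Discussion

Double robustness survives unknown interference of bounded total size, at a cost described by the term $\kappa^{1/3}\eta^{4/3}$. Several limitations remain. The procedure requires upper bounds on $\eta$ and $\kappa$. We make no claim of computational efficiency, particularly for the selection step. We prove a contraction rate and do not establish a normal limit or the coverage of credible intervals. Theorem 2 concerns the least favorable prior, and particular models may allow faster rates. Finally, we have not determined the optimal rate for every pair $(\eta_t,\eta_y)$ when both priors are correct and $\kappa>0$.

## Appendix A: Proof of posterior contraction rates

Constants $C$ depend only on $\delta$. We write $V=O_P(b)$ if $P(|V|>Mb)$ is bounded by a function of $(M,\delta)$ that vanishes as $M\to\infty$. The probability covers the data, the coins and the posterior draws. Theorem 1 is thus the statement $\mu-\mu^*=O_P(\epsilon_n)$. Write $u_y^*=m^*$, $u_t^*=w^*$ and $\|u\|_\pi^2=\langle\pi,u^2\rangle$.

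Sub-Gaussian parameters add under sums, by Hölder's inequality, and a $\sigma$-sub-Gaussian vector has $E\|\xi\|^2\le n\sigma^2$. We use the Donsker–Varadhan inequality
$$E_\rho\psi\le\mathrm{KL}(\rho\|\Pi)+\log E_\Pi e^{\psi}. \tag{DV}$$
We also use the bounded differences inequality. It states that a centered function of independent variables with coordinate oscillations $c_j$ is $\frac12(\sum_j c_j^2)^{1/2}$-sub-Gaussian.

### A.1 Residuals and nuisance posteriors

**Lemma 1.** *The vector $\zeta=T\{E(Y\mid T)-m^*\}$ is $\kappa$-sub-Gaussian. The vectors $T(Y-m^*)$ and $TY-\pi m^*$ are sub-Gaussian with parameters $2$ and $5/2$. For $\ell\in\{\ell_y,\ell_t,\ell_t^Z\}$ and fixed $u,u_0$ in its box, the centered difference $\ell(u)-\ell(u_0)$ is $(3/\delta)\|u-u_0\|$-sub-Gaussian. Moreover,*
$$E\{\ell_k(u)-\ell_k(u_k^*)\}=\tfrac12\|u-u_k^*\|_\pi^2,$$
*with half this value for $\ell_t^Z$.*

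*Proof.* We have $\zeta_i=T_ie_i(T_{-i})$, where $Ee_i=0$ and $|e_i|\le\sum_j\Gamma_{ij}\le\kappa$. Changing $T_j$ changes $\langle\zeta,h\rangle$ by at most $\kappa|h_j|+\sum_i\Gamma_{ij}|h_i|$. Schur's test gives $\|\Gamma\|_{\rm op}\le\kappa$, so these oscillations have norm at most $2\kappa\|h\|$. This proves the first claim.

Next, $T(Y-m^*)=T\{Y-E(Y\mid T)\}+\zeta$, and $TY-\pi m^*=T(Y-m^*)+(T-\pi)m^*$. Finally, with $b=(u+u_0)/2$, the three loss differences are the inner products of $u-u_0$ with $Tb-TY$, $Tb-1$ and $Z(Tb-1)$. The preceding bounds and Hoeffding's lemma give the parameter. The means follow by direct calculation. ∎

**Lemma 2.** *Let $u_0$ be fixed, and let $\xi(f)$ be a process that is $\sigma\|f-u_0\|$-sub-Gaussian for each $f$. For every prior $\Pi$ and $\varepsilon>0$ there is $V=O_P(1)$ such that, simultaneously for all $\rho$,*
$$E_\rho|\xi(f)|\le\varepsilon E_\rho\|f-u_0\|^2+\frac{\sigma^2}{2\varepsilon}\{\mathrm{KL}(\rho\|\Pi)+V\}.$$

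*Proof.* Put $s=2\varepsilon/\sigma^2$. The variable $E_\Pi\exp\{s|\xi(f)|-s\varepsilon\|f-u_0\|^2\}$ has expectation at most $2$. Let $V$ be the positive part of its logarithm and apply (DV). ∎

**Lemma 3.** *If $u_k^*\in\mathcal M_k$, then $\mathrm{KL}(\rho_k\|\Pi_k)+E_{\rho_k}\|f-u_k^*\|^2=O_P(K)$.*

*Proof.* Let $\ell$ be the loss used in (2). The posterior $\rho_k$ minimizes
$$c_0E_\rho\{\ell(f)-\ell(u_k^*)\}+\mathrm{KL}(\rho\|\Pi_k)$$
over $\rho$. Apply Lemma 2 to the centered loss difference, with $\sigma=3/\delta$ and $\varepsilon=\delta/8$. Then $c_0\sigma^2/(2\varepsilon)=1/2$. By Lemma 1, the objective at $\rho_k$ is at least
$$\frac{c_0\delta}8E_{\rho_k}\|f-u_k^*\|^2+\frac12\mathrm{KL}(\rho_k\|\Pi_k)-\frac V2.$$
At a witness for $u_k^*$, the same lemmas bound the objective above by $CK+V/2$. ∎

### A.2 Balance and stability

**Lemma 4.** *Suppose that $u_k^*\in\mathcal M_k$, and let $\tilde u=\mathrm{Bal}(a,v,\Pi_k,\mathbb B)$. Suppose that $v-au^\circ$ is $C$-sub-Gaussian for some fixed $u^\circ\in\mathbb B$. Then a draw $f\sim\rho_k$ satisfies*
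$$\langle v-a\tilde u,\,f-u_k^*\rangle=O_P(K/\lambda).$$

*Proof.* Since $\|h\|^2\le K$ and $\lambda\le1$, we have $Ee^{J(u^\circ)}\le e^{CK}$. By symmetry of $H$ and by (3),
$$0\le J(\tilde u)\le J(u^\circ)+CK=O_P(K).$$
The vector $e=v-a\tilde u$ has $\|e\|\le\|v-au^\circ\|+C\sqrt n=O_P(\sqrt n)$.

Let $\rho$ be a witness for $u_k^*$. For $f'$ drawn from $\rho$, the difference $f-f'$ equals $h(f,f')$ times a positive scalar at most $1+\|f-u_k^*\|/\sqrt K$. Hence, by (1),
$$|\langle e,f-u_k^*\rangle|\le\Big(1+\frac{\|f-u_k^*\|}{\sqrt K}\Big)E_{f'\sim\rho}|\langle e,h(f,f')\rangle|+\frac{K\|e\|}{\sqrt n}.$$
The factor in parentheses is $O_P(1)$ by Lemma 3, and the last term is $O_P(K)$. By (DV) and symmetry,
$$\lambda E_{\rho_k\otimes\rho}|\langle e,h\rangle|\le\mathrm{KL}(\rho_k\|\Pi_k)+K+J(\tilde u)+\log2=O_P(K).$$
Markov's inequality for the draw $f$ completes the proof. ∎

The next lemma is the main step. It compares a Gibbs measure with its noiseless version, a device from localized PAC-Bayes theory (Catoni, 2007; Lever *et al.*, 2013). We also need two Gaussian comparison results (Vershynin, 2018, Theorem 7.2.11 and Corollary 8.6.3). For a bounded set $\mathcal S\subset\mathbb R^n$ and a standard normal vector $\gamma$, write $\omega(\mathcal S)=E\sup_{x\in\mathcal S}\langle\gamma,x\rangle$.

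- By the Sudakov–Fernique inequality, a $1$-Lipschitz map does not increase $\omega$.
- By Talagrand's comparison inequality, every $\sigma$-sub-Gaussian vector $\chi$ has $E\sup_{x\in\mathcal S}\langle\chi,x\rangle\le C\sigma\omega(\mathcal S)$.

**Lemma 5.** *Let $\tilde u=\mathrm{Bal}(a,v,\Pi,\mathbb B)$ and $\bar u=\mathrm{Bal}(\bar a,\bar v,\Pi,\mathbb B)$, where $(\bar a,\bar v)$ is measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the vector*
$$\xi=(v-a\bar u)-(\bar v-\bar a\bar u)$$
*is $\sigma_1$-sub-Gaussian, and a vector $\chi$ is $\sigma_2$-sub-Gaussian. Then*
$$\langle\chi,\tilde u-\bar u\rangle=O_P(\sigma_1\sigma_2\lambda^2n).$$
*No assumption is made on the dependence between $\chi$ and $(a,v)$.*

*Proof.* Condition on $\mathcal G$. Let $\tilde Q$ and $\bar Q$ be the two measures in (4), and put $z=E_{\tilde Q}h-E_{\bar Q}h$ and $\Delta=\mathrm{KL}(\tilde Q\|\bar Q)$. Their exponential form gives
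$$\Delta+\mathrm{KL}(\bar Q\|\tilde Q)=\lambda\langle\xi,z\rangle-\lambda\langle a(\tilde u-\bar u),z\rangle.$$
Clipping is monotone, so (4) implies $(\tilde u_i-\bar u_i)z_i\ge0$ for each $i$. Therefore $\Delta\le\lambda\langle\xi,z\rangle$.

By (DV), $2\lambda\langle\xi,z\rangle\le\Delta+G$, where
$$G=\log E_{\bar Q}\exp\{2\lambda\langle\xi,h-E_{\bar Q}h\rangle\}\ge0.$$
Thus $\Delta\le G$. Since $\|h-E_{\bar Q}h\|^2\le4K$, Jensen's inequality gives
$$E\Delta\le EG\le8\lambda^2\sigma_1^2K.$$
For $M>1$, set $R=8M\lambda^2\sigma_1^2K$. With probability at least $1-1/M$, the vector $\tilde u-\bar u$ belongs to the $\mathcal G$-measurable set
$$\mathcal S=\{\operatorname{clip}_{\mathbb B}(\lambda\eta^{-2}E_Qh)-\bar u:\ \mathrm{KL}(Q\|\bar Q)\le R\}.$$

For any $s>0$, (DV) and Jensen's inequality give
$$E\sup_{\mathrm{KL}(Q\|\bar Q)\le R}\langle\gamma,E_Qh-E_{\bar Q}h\rangle\le\frac{R+2s^2K}s.$$
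Optimizing over $s$ and using that clipping is $1$-Lipschitz, we obtain
$$\omega(\mathcal S)\le\lambda\eta^{-2}\sqrt{8RK}=8\sqrt M\,\sigma_1\lambda^2n.$$
The set $\mathcal S$ contains zero. Talagrand's inequality, applied to $\chi$ and $-\chi$, therefore yields
$$E\sup_{x\in\mathcal S}|\langle\chi,x\rangle|\le C\sqrt M\,\sigma_1\sigma_2\lambda^2n.$$
Markov's inequality finishes the proof. ∎

Our choice of $\lambda$ gives
$$\sqrt n+K/\lambda+\kappa\lambda^2n\le Cn\epsilon_n. \tag{6}$$

### A.3 The outcome draw

Suppose that $m^*\in\mathcal M_y$, and let $\bar w=\mathrm{Bal}(\pi,1,\Pi_y,\mathbb B_t)$, which is deterministic. Then
$$n(\mu_y-\mu^*)=\langle1-T\tilde w,f-m^*\rangle+\langle T\tilde w,Y-E(Y\mid T)\rangle+\langle\zeta,\bar w\rangle+\langle\zeta,\tilde w-\bar w\rangle.$$

The first term is $O_P(K/\lambda)$ by Lemma 4 with $u^\circ=w^*$, since $1-Tw^*=(\pi-T)w^*$. The second is $O_P(\sqrt n)$ by Assumption 3, because $\tilde w$ is a bounded function of $T$. The third is $O_P(\sqrt n)$ by Lemma 1.

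For the fourth term, apply Lemma 5 with trivial $\mathcal G$, $\xi=(\pi-T)\bar w$ and $\chi=\zeta$. Here $\sigma_1\le C$ and $\sigma_2=\kappa$, so the term is $O_P(\kappa\lambda^2n)$. By (6), $\mu_y-\mu^*=O_P(\epsilon_n)$.

### A.4 The treatment draw

Suppose that $w^*\in\mathcal M_t$, and put $B=1-Z$. The identity $g(1-\pi g)=(w^*-g)-\pi(g-w^*)^2$ gives
$$\begin{aligned}
\frac n2(\mu_t-\mu^*)={}&\Big\{\langle B,TYw^*\rangle-\frac n2\mu^*\Big\}+\langle ZTY-B\tilde r,\,g-w^*\rangle\\
&+\langle(1-2Z)TY,\,g-w^*\rangle-\langle B\pi\tilde r,(g-w^*)^2\rangle+\langle Bg^2(\pi-T),\tilde r\rangle.
\end{aligned}$$

The first term equals $\langle Bw^*,TY-\pi m^*\rangle+\langle B-\frac12,m^*\rangle$, which is $O_P(\sqrt n)$.

The second term is $O_P(K/\lambda)$ by Lemma 4 with $u^\circ=\pi m^*$. The lemma applies because
$$ZTY-B\pi m^*=Z(TY-\pi m^*)+(2Z-1)\pi m^*$$
is $C$-sub-Gaussian.

The vector $(1-2Z)TY$ is $C$-sub-Gaussian by the same decomposition. The third term is therefore $O_P(K)$ by Lemmas 2 and 3. The fourth is $O_P(K)$ by Lemma 3.

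For the last term, let $\mathcal G$ be generated by $Z$, $U$, $g$ and $\{T_i:Z_i=1\}$. The draw $g$ uses only $Z$ and these treatments. Given $\mathcal G$, the remaining treatments are thus still independent with means $\pi_i$. It follows that $\chi=Bg^2(\pi-T)$ is conditionally $C$-sub-Gaussian.

Put $v=ZTY$, $\bar v=E(v\mid\mathcal G)$ and $\bar r=\mathrm{Bal}(B,\bar v,\Pi_t,\mathbb B_y)$. Changing $T_j$ with $Z_j=0$ changes $\langle v,h\rangle$ by at most $\sum_i\Gamma_{ij}|h_i|$. Hence $\xi=v-\bar v$ is conditionally $\kappa$-sub-Gaussian. Lemma 5 gives $\langle\chi,\tilde r-\bar r\rangle=O_P(\kappa\lambda^2n)$. Also $\langle\chi,\bar r\rangle=O_P(\sqrt n)$, since $\bar r$ is bounded and $\mathcal G$-measurable. By (6), $\mu_t-\mu^*=O_P(\epsilon_n)$.

### A.5 The selection step

We may assume that both sets $\mathcal M_k$ are nonempty. Choose a deterministic $u_k^\dagger\in\mathcal M_k$ that minimizes $\|u-u_k^*\|_\pi^2$ to within $K$. Take $u_k^\dagger=u_k^*$ if $u_k^*\in\mathcal M_k$.

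Let $\xi(u)$ be either the centered difference $\ell_k(u)-\ell_k(u_k^\dagger)$, or $\langle e,u-u_k^\dagger\rangle$ for a $C$-sub-Gaussian vector $e$. We claim that
$$\sup_{u\in\mathcal M_k}\Big\{|\xi(u)|-\frac\delta8\|u-u_k^\dagger\|^2\Big\}=O_P(K). \tag{7}$$
In both cases $\xi$ is a polynomial of degree at most two. Its Hessian has norm at most one, and its gradient has norm $O_P(\sqrt n)$ uniformly on the box. If $\rho_u$ is a witness for $u$, then (1) gives $|E_{\rho_u}\xi(f)-\xi(u)|=O_P(K)$ uniformly in $u$. Also,
$$E_{\rho_u}\|f-u_k^\dagger\|^2\le2\|u-u_k^\dagger\|^2+2K.$$
Lemma 2 with $\varepsilon=\delta/16$ now proves (7).

Taking $u'=u_k^\dagger$ in the definition of $p_k$, and using Lemma 1 and (7), we get
$$p_k(u)\ge\frac\delta8\|u-u_k^\dagger\|^2-O_P(K)\quad\text{uniformly on }\mathcal M_k. \tag{8}$$
If $u_k^*\in\mathcal M_k$, then $\ell_k(u_k^*)-\ell_k(u')$ has mean at most $-\frac\delta2\|u'-u_k^*\|^2$. In that case (7) also gives
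$$p_k(u_k^*)=O_P(K). \tag{9}$$

Suppose that $m^*\in\mathcal M_y$. We have $\Phi(m^*,w)-n\mu^*=\langle T(Y-m^*),w\rangle$. Write $w=u_t^\dagger+(w-u_t^\dagger)$. By (7)–(9), there is a variable $V=O_P(\sqrt n+K)$ such that
$$p_y(m^*)\le V,\qquad |\Phi(m^*,w)-n\mu^*|\le p_t(w)+V\quad\text{for all }w\in\mathcal M_t.$$
Choosing $m=m^*$ in the definitions of $d_y$ and $d_t$ gives
$$d_y\le n|\mu_y-\mu^*|+2V,\qquad d_t\ge n|\mu_t-\mu^*|-2V.$$
Whichever candidate is selected, it follows that
$$|\mu-\mu^*|\le|\mu_y-\mu^*|+4V/n=O_P(\epsilon_n).$$

Suppose instead that $w^*\in\mathcal M_t$. Then
$$\Phi(m,w^*)-n\mu^*=\langle1-Tw^*,m-m^*\rangle+\langle T(Y-m^*),w^*\rangle.$$
Splitting $m$ at $u_y^\dagger$ bounds the absolute value of this by $p_y(m)+O_P(\sqrt n+K)$, uniformly on $\mathcal M_y$. The same comparison, with the two models exchanged, gives $|\mu-\mu^*|\le|\mu_t-\mu^*|+O_P(\epsilon_n)$. This proves Theorem 1. ∎

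## Appendix B: Proof of the lower bound

It suffices to prove the bound for the largest of the three terms in $\epsilon_n$. All control outcomes are zero. Constants in this appendix are absolute.

For the term $n^{-1/2}$, take $\pi_i=1/2$ and independent treated outcomes $N(m,1)$, with $m\in\{0,n^{-1/2}\}$. Let the prior put mass $1/2$ on each of these constant vectors. The two data laws have Kullback–Leibler divergence $1/4$, and hence total variation distance below $1/2$. The two-point bound gives the claim.

For the other two terms, we construct mixtures with different effects and exactly the same data law.

**Construction.** Form $d$ groups of $r$ units, with $dr\le n$. Any remaining units have propensity $1/2$ and outcome zero. Units in group $j$ have propensity $\theta_j\in I=[1/4,3/4]$. For $S\in\{1,\dots,r\}$, define
$$G(\theta)=(\theta-\tfrac14)(\tfrac34-\theta),\qquad \psi(\theta)=\frac{G'(\theta)}\theta,\qquad A(\theta,S)=-\frac{G(\theta)\{S-1-(r-1)\theta\}}{\theta^2(1-\theta)}.$$
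Let $b_S$ be the density on $I$ proportional to $\theta^S(1-\theta)^{r-S}$, and let $F_S^{-1}$ be its quantile function.

The function $G$ vanishes at both endpoints. Integrating $G'(\theta)\theta^{S-1}(1-\theta)^{r-S}$ by parts therefore gives
$$\int\psi\,b_S=\int A(\cdot,S)\,b_S=:e(S). \tag{10}$$
This is a form of the fingerprinting identity of Dwork *et al.* (2015). Similarly, the mean of $\psi$ under the uniform law on $I$ is $\bar\psi=2\int_IG/\theta^2>0$. We also have $|\psi|\le2$.

For unit $i$ in group $j$, let $S$ be one plus the number of other treated members of the group. Put $\theta_j'=F_S^{-1}(U_j)$, where the $U_j$ are independent uniform variables. For an amplitude $\alpha>0$, define the treated outcome under two hypotheses:
$$\begin{aligned}
\text{null:}\quad&y_i=\alpha\{A(\theta_j,S)+\psi(\theta_j')-e(S)\},\\
\text{alternative:}\quad&y_i=\alpha\{\psi(\theta_j)+A(\theta_j',S)-e(S)\}.
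\end{aligned}$$
Since $S-1$ is binomial with parameters $(r-1,\theta_j)$, equation (10) shows that $m_i^*=0$ under the null. Under the alternative, $m_i^*=\alpha\psi(\theta_j)$.

Now draw the $\theta_j$ independently and uniformly from $I$. Given the treatments, in any group with $S\ge1$ treated units, $\theta_j$ and $\theta_j'$ are independent with the same density $b_S$. Exchanging them turns one hypothesis into the other. The two mixtures thus have identical data laws.

**Spillovers.** On $I$ we have
$$-(\log b_S)''\ge16r/9,\qquad 0\le\{\log(b_{S+1}/b_S)\}'\le16/3.$$
These inequalities imply that $b_{S+1}/b_S$ and $b_S(\cdot-3/r)/b_{S+1}$ are nondecreasing. The second ratio is read as zero to the left of the common support and as infinity to its right. Likelihood ratio order implies stochastic order, so
$$0\le F_{S+1}^{-1}-F_S^{-1}\le3/r.$$
The function $\psi$ is $C$-Lipschitz. The function $A$ is $Cr$-Lipschitz in $\theta$ and $C$-Lipschitz in $S$. It follows that $|e(S+1)-e(S)|\le C/r$, and that another group member's treatment changes $y_i$ by at most $C\alpha$. Assumption 2 therefore holds if $C\alpha(r-1)\le\kappa$.

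**Errors.** Given $T$, the treated units of group $j$ share one error. It is a centered $C\alpha r$-Lipschitz function of $\theta_j'$. An $L$-Lipschitz function of a variable with an $r$-strongly log-concave density is $L/\sqrt r$-sub-Gaussian after centering (Ledoux, 2001, Chapter 5). Each group error is thus $C\alpha\sqrt r$-sub-Gaussian. By independence across groups and the Cauchy–Schwarz inequality, the full error vector is $C\alpha r$-sub-Gaussian. Assumption 3 holds if $\alpha r$ is a sufficiently small constant, or smaller.

**Prior.** Put $\beta^2=\alpha/\sqrt r$. For small $\alpha r$ we have $2\alpha\le\beta\le1$. Let $\Pi_y$ give mass $1/2$ to the zero vector. With probability $1/2$, let it assign independent fair signs times $\beta$ to the groups, and zero to the remaining units.

The point mass at zero is a witness for the null, since $K\ge2$. For the alternative, use independent signs with means $\alpha\psi(\theta_j)/\beta$. This witness has mean exactly $m^*$ and satisfies
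$$\mathrm{KL}\le\log2+4d\alpha\sqrt r,\qquad \|f-m^*\|^2\le4d\alpha\sqrt r.$$
Thus (1) holds if $8d\alpha\sqrt r\le K$.

**Choice of parameters.** Let $c_1$ be a small absolute constant. If $\eta^2$ is the largest term, take
$$r=1,\qquad d=\lfloor K\rfloor,\qquad \alpha=c_1.$$
If $\kappa^{1/3}\eta^{4/3}$ is the largest term, then $\kappa\ge\eta^2$, and we take
$$r=\lceil(\kappa/\eta^2)^{2/3}\rceil,\qquad d=\lfloor n/r\rfloor,\qquad \alpha=c_1\kappa/r.$$
In both cases all the preceding requirements hold. Moreover $d\ge n^{1/3}/4$ for large $n$, and
$$\Delta:=\frac{\alpha dr\bar\psi}{2n}\ge c\,\epsilon_n.$$

The null has $\mu^*=0$. By Chebyshev's inequality, the alternative mixture has $\mu^*\ge\Delta$ with probability at least $3/4$ for large $n$. Consider the event $\{\hat\mu\ge\Delta/2\}$ under the common data law. If its probability is at least $3/8$, the error under the null is at least $\Delta/2$ with that probability. Otherwise, the error under the alternative is at least $\Delta/2$ with probability at least $5/8-1/4=3/8$. Some fixed choice of the $\theta_j$ then attains the bound.

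Finally, let $\kappa=1$ and $\eta\ge n^{-3/8}$, so that the second choice of parameters applies and $d\le n\eta^{4/3}$. Let $\Pi_t$ assign independent uniform values in $[4/3,4]$ to the groups, and the value $2$ elsewhere. It gives mass at least $(c/n)^d$ to the sup-norm ball of radius $1/n$ around $w^*$. Conditioning on that ball yields a witness with squared rate $Cd\log n/n\le C\eta^{4/3}\log n$. This proves Theorem 2. ∎

## Appendix C: Verification for spike and slab priors

The beta-binomial prior gives the true support mass at least $p^{-Cs}$. It suffices to bound divergences on the parameter space, since evaluation at the covariates cannot increase them.

In case (a), condition on the true support and on all coefficients being within $n^{-2}$ of the truth. This event has prior mass at least $e^{-Cs\log(np)}$. On it, every fitted value is within $Cs/n^2$ of the truth, so (1) holds.

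In case (b), we use the Gaussian shift argument of van der Vaart & van Zanten (2008). The process $W_j$ is an Ornstein–Uhlenbeck process. Its reproducing kernel Hilbert space $\mathbb H$ is $H^1[0,1]$ with an equivalent norm, and
$$-\log P(\|W_j\|_\infty\le x)\le Cx^{-2}\qquad\text{for }x\le1.$$

Define $\rho_0$ as follows. Fix the true support, and take $\alpha_0$ uniform within $n^{-1/2}$ of its true value. Independently for each active $j$, condition $\tau_j$ on $[n^{-1/6},2n^{-1/6}]$. Then set $W_j=F_j^*/\tau_j+\widetilde W_j$, where $\widetilde W_j$ has the prior law conditioned on $\|\widetilde W_j\|_\infty\le n^{-1/6}$.

By the Cameron–Martin formula and symmetry, the divergence of $W_j$ from its prior, given $\tau_j$, is
$$\frac{\|F_j^*\|_{\mathbb H}^2}{2\tau_j^2}-\log P(\|W\|_\infty\le n^{-1/6})\le Cn^{1/3},$$
where $W$ has the prior law. Hence $\mathrm{KL}(\rho_0\|\Pi)\le Cs(\log p+n^{1/3})$.

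Under $\rho_0$, the vector with entries $R_i=F(\boldsymbol X_i)-F^*(\boldsymbol X_i)$ is symmetric, and $ER_i^2\le v:=Csn^{-2/3}$. Let $\rho$ be $\rho_0$ conditioned on $\|R\|^2\le2nv$. This event is symmetric and has probability at least $1/2$. Therefore
$$\mathrm{KL}(\rho\|\Pi)\le2\,\mathrm{KL}(\rho_0\|\Pi)+2,\qquad E_\rho R_i=0,\qquad E_\rho R_i^2\le2v.$$
The Lipschitz bound on $L$ gives $\|f-u^*\|^2\le Cnv$ almost surely under $\rho$. A second-order Taylor expansion gives $|E_\rho f_i-u_i^*|\le Cv$. These bounds establish (1) and prove Proposition 1. ∎
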